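\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\An}{\mathsf{A}}
\newcommand{\Cf}{C^\flat}
\newcommand{\El}{\underline{E}}
\newcommand{\Eu}{\overline{E}}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\op}[2]{\ket{#1}\!\bra{#2}}
\allowdisplaybreaks

\begin{document}

\title{Exact Error Exponent of Quantum Hypothesis Exclusion for Transversal States}
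\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum state exclusion, one measures copies of a state drawn from a known finite list and must name a member of the list that was not drawn. Ji, Mishra, Mosonyi, and Wilde bounded the error exponent of this task, in finite dimensions, by the multivariate log-Euclidean Chernoff divergence. We extend their bound to separable Hilbert spaces and prove that it is the exact exponent for every \emph{transversal} tuple of states. A tuple is transversal, for instance, if no two among some three of its states share a nonzero analytic vector. We also show that transversality is necessary for equality to persist under tensor products with all other tuples. In infinite dimensions the condition is generic: given a Hamiltonian with finite partition function, it holds for the Gibbs states of a dense $G_\delta$ set of tuples of three or more bounded perturbations. The exponent is then a finite, explicit combination of free energies. In finite dimensions transversal tuples have infinite exponent, but our method shows that, for three or more hypotheses, the log-Euclidean bound cannot be lowered by any quantity that is subadditive under tensor products. Finally, we determine the exponent of adaptive exclusion of classical-to-quantum channels with finitely many inputs, provided that one input produces a transversal tuple.
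\end{abstract}

\tableofcontents

\section{Introduction}

A test between several hypotheses can be informative without identifying the correct one. In \emph{quantum state exclusion}, $n$ systems are prepared in the same state, drawn from a known tuple $(\rho_1,\dots,\rho_r)$, and a joint measurement has to return the label of a state that was not drawn. The \emph{error exponent} is the exponential rate at which the least probability of returning the true label decays with $n$. The purpose of this paper is to compute the exponent for a large class of noncommuting tuples.

\subsection{Literature review}

Exclusion measurements arose in work on the compatibility of state assignments~\cite{CFS} and on the reality of the quantum state~\cite{PBR}, and they were studied by semidefinite programming in Ref.~\cite{BJOP}. For $r=2$ the task is binary discrimination, whose exponent is the quantum Chernoff divergence~\cite{Aud,NS}. Mishra, Nussbaum, and Wilde~\cite{MNW} found the exponent for any number of commuting states.

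The work closest to ours is that of Ji, Mishra, Mosonyi, and Wilde. They proved~\cite[Theorem~15]{JMMW} that in finite dimensions the exponent is at most the multivariate log-Euclidean Chernoff divergence,
\begin{align}\label{eq:radius}
\Cf(\rho_{[r]}):=\inf_{\tau}\max_{x\in[r]}D(\tau\|\rho_x),
\end{align}
where $\tau$ ranges over states and $D$ is the Umegaki divergence. A second proof, from the strong converse of Stein's lemma, appears in Ref.~\cite{JMMW2}. They observed that the bound is attained by commuting states, and by tuples containing three distinct pure states, for which it is infinite (see also Ref.~\cite{Roy}). They also observed that it is not attained by two noncommuting states~\cite[Remark~21]{JMMW}, and they left achievability and the exact exponent as their principal open problem.

The quantity \eqref{eq:radius} comes from the barycentric R\'enyi divergences of Ref.~\cite{MBV}. Mosonyi~\cite{Mos26} has since shown that on invertible states all such divergences built from monotone relative entropies regularize to the log-Euclidean one. The log-Euclidean divergence with fixed weights is a Stein exponent of a composite testing problem~\cite{NMLW}. Huang and Wilde~\cite{HW} extended the channel bound of Ref.~\cite{JMMW} to strategies without a definite causal order. These results do not provide exclusion measurements that attain \eqref{eq:radius}.

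\subsection{Main results}

Call a vector \emph{analytic} for a state $\rho$ if it lies in the range of $\rho^t$ for some $t>0$. Call a tuple \emph{transversal} if, however it is divided into two groups, the vectors analytic for all states of one group are orthogonal to those analytic for all states of the other. All Hilbert spaces below are separable.
\begin{itemize}
\item The log-Euclidean upper bound holds for every tuple, and for a transversal tuple it is an equality (Theorem~\ref{thm:main}):
\begin{align}\label{eq:intro-main}
\lim_{n\to\infty}-\frac1n\ln P_{\mathrm{err}}(\mathscr E^n)=\Cf(\rho_{[r]}).
\end{align}
Here $\mathscr E^n$ is the $n$-copy ensemble with any strictly positive prior. Moreover, a tuple is transversal if and only if its tensor product with every other tuple satisfies \eqref{eq:intro-main} (Theorem~\ref{thm:necessity}).
\item Let $H$ be a Hamiltonian on an infinite-dimensional space with $\tr[e^{-H}]<\infty$, and let $r\geq3$. For a dense $G_\delta$ set of tuples of bounded perturbations $V_x$, the Gibbs states of $H+V_x$ are transversal. Their exponent is
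\begin{align}\label{eq:gibbs}
\max_{s\in\mathsf P_r}\Bigg(\sum_{x}s_x\ln Z(V_x)-\ln Z\bigg(\sum_xs_xV_x\bigg)\Bigg),\qquad Z(V):=\tr[e^{-H-V}],
\end{align}
where $\mathsf P_r$ is the set of probability distributions on $[r]$ (Theorem~\ref{thm:gibbs}). We also give two explicit transversal families: a particle on an interval with a potential step of at least three possible heights, and a particle in one of at least three overlapping convex boxes.
\item For $r\geq3$, there are tuples of full-rank qubit states, with pairwise relative entropies tending to zero, whose tensor products with any fixed $\rho_{[r]}$ have exponents tending to $\Cf(\rho_{[r]})$ (Theorem~\ref{thm:finite}). Hence, for $r\geq3$, no subadditive quantity improves on $\Cf$ even in finite dimensions (Corollary~\ref{cor:optimal}).
\item For classical-to-quantum channels with finitely many inputs, the adaptive exponent is at most the largest value of $\Cf$ over the inputs. A parallel strategy attains this value if at least one input produces a transversal tuple (Theorem~\ref{thm:channel}).
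\end{itemize}
In finite dimensions both sides of \eqref{eq:intro-main} are infinite for transversal tuples. We do not determine the exponent of a general finite-dimensional tuple.

Achievability is proved in three steps. First, for any tuple and any $R<\Cf$, we find positive operators with errors at most $e^{-nR}$ whose sum differs from the identity by at most $e^{-cn}$ in operator norm. The difference cannot simply be added to one outcome, because $c$ may be far smaller than $R$. Second, on a small fraction of additional copies, transversality gives an exact decomposition of the identity into self-adjoint operators with small errors. These need not be positive, but their norms grow at a rate below $c$. Third, an algebraic identity merges the two families into a measurement.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes notation and lists the published results that we use. Section~\ref{sec:transversal} constructs the decompositions of the identity. Section~\ref{sec:states} treats state exclusion, and Section~\ref{sec:channels} treats channel exclusion. Section~\ref{sec:conclusion} concludes. The appendices contain an approximation argument and the details of the examples.

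\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $r\geq2$ and $[r]:=\{1,\dots,r\}$. For $S\subseteq[r]$ we write $S^c:=[r]\setminus S$. The Hilbert space $\HH$ is separable and may have finite or infinite dimension. Operators other than Hamiltonians are bounded, and $\|\cdot\|$ is the vector norm or the operator norm. A state is a positive operator of trace one. A positive operator-valued measure (POVM) is a tuple of positive operators with sum $I$. We abbreviate $(\rho_1,\dots,\rho_r)$ to $\rho_{[r]}$. Channels and tensor products act on tuples entry by entry, so that $\rho_{[r]}\otimes\sigma_{[r]}=(\rho_x\otimes\sigma_x)_{x\in[r]}$.

\subsection{The Umegaki divergence and its left radius}

Let $\tau=\sum_ia_i\op{e_i}{e_i}$ and $\rho=\sum_jb_j\op{f_j}{f_j}$ be states, written in orthonormal eigenbases. Following Nussbaum and Szko\l a~\cite{NS}, draw $(i,j)$ with probability $a_i|\ip{e_i}{f_j}|^2$ and set
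\begin{align}
\Xi_{\tau\|\rho}:=\ln(a_i/b_j)\in(-\infty,\infty].
\end{align}
The negative part of this random variable has mean at most one, and the \emph{Umegaki divergence} is $D(\tau\|\rho):=\mathbb E[\Xi_{\tau\|\rho}]$. For product states, $\Xi$ is a sum of independent variables, one for each factor. We use the following known results.
\begin{itemize}
\item[(F1)] $D$ is nonnegative, additive, jointly convex, jointly lower semicontinuous in trace norm, and obeys the data-processing inequality (DPI)~\cite{OP}.
\item[(F2)] In finite dimensions, if $D(\tau\|\rho)>R$, then for some $k$ there is a projective measurement whose outcome distributions on $\tau^{\otimes k}$ and $\rho^{\otimes k}$ have relative entropy greater than $kR$~\cite{HP}.
\item[(F3)] In dimension $d<\infty$, there is a probability measure $\mu$ on states such that every permutation-invariant state $\xi$ of $n$ copies satisfies $\xi\leq(n+1)^{d^2-1}\int\tau^{\otimes n}\,\mathrm d\mu(\tau)$~\cite{CKR}.
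\item[(F4)] Let $H$ be self-adjoint with $\tr[e^{-H}]<\infty$. For bounded self-adjoint $V$, put $\rho_V:=e^{-H-V}/Z(V)$, with $Z$ as in \eqref{eq:gibbs}. Then for every state $\tau$~\cite{Araki,OP},
\begin{align}\label{eq:araki}
D(\tau\|\rho_V)=D(\tau\|\rho_0)+\tr[\tau V]+\ln Z(V)-\ln Z(0).
\end{align}
\end{itemize}

We take \eqref{eq:radius} as the definition of $\Cf$ in every dimension. By (F1), $\Cf$ obeys the DPI and is subadditive:
\begin{align}\label{eq:subadditive}
\Cf(\rho_{[r]}\otimes\sigma_{[r]})\leq\Cf(\rho_{[r]})+\Cf(\sigma_{[r]}).
\end{align}

\begin{lemma}[Finite-dimensional approximation of $\Cf$]\label{lem:reduction}
If $R<\Cf(\rho_{[r]})$, then there is a channel $\Phi$ with finite-dimensional output such that $R<\Cf(\Phi[\rho_{[r]}])$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

\section{Transversal tuples and their properties}\label{sec:transversal}

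For a state $\rho$, the subspaces $\ran\rho^t$ grow as $t$ decreases. Their union
\begin{align}
\An(\rho):=\bigcup_{t>0}\ran\rho^t
\end{align}
is a dense subspace of the support of $\rho$. For $\rho\propto e^{-H}$, it is the usual space of analytic vectors of $H$. Given $\rho_{[r]}$, let $\An_S:=\bigcap_{x\in S}\An(\rho_x)$, with $\An_\emptyset:=\HH$. The tuple is \emph{transversal} if
\begin{align}\label{eq:transversal}
\An_S\perp\An_{S^c}\quad\forall S\subseteq[r].
\end{align}
It suffices to check nonempty proper subsets $S$, since any one of these conditions forces $\An_{[r]}=\{0\}$. The definition resembles the complement property of phase retrieval~\cite{BCE}.

\begin{remark}[A sufficient condition]\label{rem:three}
If $\An(\rho_x)\cap\An(\rho_y)=\{0\}$ for each of the three pairs within some three indices, then the whole tuple is transversal. Indeed, one of $S$ and $S^c$ contains two of these indices. In finite dimensions $\An(\rho)$ is the support of $\rho$, so transversality implies $\Cf=\infty$. In infinite dimensions, dense subspaces can intersect trivially, and $\Cf$ can be finite for a transversal tuple.
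\end{remark}

We use transversality through the following single-copy property. Let $S\subseteq[r]$ and $t,L>0$. An \emph{$(S,t,L)$-resolution} for $\rho_{[r]}$ is a finite family of terms $(c_j,A_j,B_j,x_j,\ell_j)$, with numbers $c_j\geq0$ and $\ell_j\geq L$, operators $A_j,B_j$ of norm at most one, and labels $x_j\in[r]$, such that
\begin{gather}
\sum_jc_jA_j^\dagger B_j=I,\qquad\sum_jc_je^{-t\ell_j}\leq1,\label{eq:res-1}\\
\tr[A_j^\dagger A_j\rho_{x_j}]\leq e^{-\ell_j}\ \text{ if }x_j\in S,\qquad
\tr[B_j^\dagger B_j\rho_{x_j}]\leq e^{-\ell_j}\ \text{ if }x_j\notin S.\label{eq:res-2}
\end{gather}
Thus each term is small on one side for one hypothesis, and $S$ prescribes the side. The tuple is \emph{$(t,L)$-resolvable} if it has an $(S,t,L)$-resolution for every $S\subseteq[r]$.

\begin{lemma}[Existence of resolutions]\label{lem:resolution}
A transversal tuple is $(t,L)$-resolvable for all $t,L>0$.
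\end{lemma}

\begin{proof}
Fix $S$, $t$, and $L$, and put $s:=t/2$. Let $v$ be a unit vector orthogonal to $\An_S$; in particular, $S\neq\emptyset$. We first show, by a duality familiar from the theory of operator ranges~\cite{FW}, that
\begin{align}\label{eq:parallel}
\inf\bigg\{\sum_{x\in S}\|\rho_x^sv_x\|^2\colon\sum_{x\in S}v_x=v\bigg\}=0.
\end{align}
The vectors $(\rho_x^sv_x)_{x\in S}$ appearing here form an affine subspace of $\bigoplus_{x\in S}\HH$. Let $w=(w_x)_{x\in S}$ be the point of least norm in its closure. Then
\begin{align}
\sum_{x\in S}\ip{\rho_x^sw_x}{v_x}=\|w\|^2
\end{align}
for every decomposition of $v$. Moving an arbitrary vector from one summand $v_x$ to another shows that $u:=\rho_x^sw_x$ does not depend on $x$. Hence $u\in\An_S$ and $\|w\|^2=\ip uv=0$, which proves \eqref{eq:parallel}.

Next we claim that for every $\eta>0$ there is a finite expansion $v=\sum_jc_ju_j$, with $c_j\geq0$, labels $x_j\in S$, and numbers $\ell_j\geq L$, such that
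\begin{align}\label{eq:expansion}
\|u_j\|\leq1,\qquad\bra{u_j}\rho_{x_j}\ket{u_j}\leq e^{-\ell_j},\qquad\sum_jc_je^{-t\ell_j}\leq\eta.
\end{align}
Given $\varepsilon>0$, use \eqref{eq:parallel} to write $v=\sum_{x\in S}v_x$ with $\|\rho_x^sv_x\|\leq\varepsilon$. Let $K$ be a positive integer. For $0\leq k<K$, let $v_{x,k}$ be the component of $v_x$ in the spectral subspace of $\rho_x$ for $(e^{-k-1},e^{-k}]$, and let $v_{x,K}$ be the component for $[0,e^{-K}]$. Then $\|v_{x,k}\|\leq\varepsilon e^{s(k+1)}$ for $k<K$. To each nonzero component, indexed by $j=(x,k)$, assign
\begin{align}
c_j:=e^{L/2}\|v_{x,k}\|,\qquad u_j:=v_{x,k}/c_j,\qquad x_j:=x,\qquad\ell_j:=k+L.
\end{align}
The first two inequalities in \eqref{eq:expansion} hold because $\|u_j\|^2=e^{-L}$. Furthermore,
\begin{align}
\sum_jc_je^{-t\ell_j}\leq e^{L/2}\sum_{x\in S}\left(\frac{\varepsilon e^s}{1-e^{-s}}+\|v_x\|e^{-tK}\right).
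\end{align}
Choosing $\varepsilon$ small and then $K$ large proves the claim. The claim holds equally with $S^c$ in place of $S$.

Now join orthonormal bases of $\overline{\An_S}$ and of its orthogonal complement. By \eqref{eq:transversal}, each vector of the resulting basis is orthogonal to $\An_S$ or to $\An_{S^c}$. Choose $\ell_0\geq L$ with $e^{-t\ell_0}\leq1/2$. Choose a finite set $F$ of basis vectors such that the projector $Q:=I-\sum_{v\in F}\op vv$ satisfies $\tr[Q\rho_1]\leq e^{-\ell_0}$. The term $(1,Q,Q,1,\ell_0)$ represents $Q$ and satisfies \eqref{eq:res-2} whether or not $1\in S$.

If $v\in F$ is orthogonal to $\An_S$, apply the claim with $\eta=1/(2|F|)$ and put $A_j:=\op v{u_j}$ and $B_j:=\op vv$. Then $\sum_jc_jA_j^\dagger B_j=\op vv$ and $A_j^\dagger A_j=\op{u_j}{u_j}$. For the remaining $v\in F$, apply the claim to $S^c$ and exchange $A_j$ with $B_j$. The collection of all these terms satisfies \eqref{eq:res-1} and \eqref{eq:res-2}.
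\end{proof}

We now multiply resolutions on successive copies until every term is small on \emph{both} sides for the \emph{same} hypothesis. The inequality in \eqref{eq:res-1} controls the total weight, as Kraft's inequality does for a variable-length code.

\begin{lemma}[Two-sided decomposition of the identity]\label{lem:tree}
Let $\rho_{[r]}$ be $(t,L)$-resolvable. There is a constant $\ell_\star$ with the following property. For every $N>0$, with $M:=2r(N+\ell_\star)$ and $m:=\lceil M/L\rceil$, there are self-adjoint operators $G_x,W_x$ on $\HH^{\otimes m}$ such that
\begin{gather}
\sum_xG_x=I,\qquad-W_x\leq G_x\leq W_x,\label{eq:GW-1}\\
\bigg\|\sum_xW_x\bigg\|\leq e^{tM},\qquad\sum_x\tr[W_x\rho_x^{\otimes m}]\leq e^{tM-N}.\label{eq:GW-2}
\end{gather}
\end{lemma}

\begin{proof}
Fix a resolution for each $S$, and let $\ell_\star$ be the largest $\ell_j$ occurring in any of them. We build a rooted tree. A node at depth $k$ carries a weight $c$, operators $A,B$ on $\HH^{\otimes k}$, and $2r$ counters $a_x,b_x$. At the root, $c=A=B=1$ and the counters vanish.

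A node is a leaf if $a_x\geq N$ and $b_x\geq N$ for some $x$, and we choose one such $x$ as its label. At any other node, take the resolution for $S=\{x\colon a_x<N\}$ and create one child for each of its terms. The $j$th child carries $cc_j$, $A\otimes A_j$, and $B\otimes B_j$. It inherits the counters of its parent, except that $\ell_j$ is added to $a_{x_j}$ if $x_j\in S$ and to $b_{x_j}$ otherwise. By \eqref{eq:res-2} and induction, every node satisfies
\begin{align}\label{eq:invariant}
\|A\|,\|B\|\leq1,\qquad\tr[A^\dagger A\rho_x^{\otimes k}]\leq e^{-a_x},\qquad\tr[B^\dagger B\rho_x^{\otimes k}]\leq e^{-b_x}\quad\forall x\in[r].
\end{align}

A counter is increased only while it is below $N$. For $a_{x_j}$ this is the definition of $S$. For $b_{x_j}$ it holds because $a_{x_j}\geq N$ and the parent is not a leaf. Hence the sum $h$ of the counters never exceeds $M$. Each step increases $h$ by at least $L$, so the tree is finite and has depth at most $m$.

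Extend the operators of all nodes to $\HH^{\otimes m}$ by identities. By \eqref{eq:res-1}, replacing a node by its children preserves the sum of the operators $cA^\dagger B$ and does not increase the sum of the numbers $ce^{-th}$. Summing over the leaves $\lambda$ therefore gives
\begin{align}\label{eq:leaves}
\sum_\lambda c_\lambda A_\lambda^\dagger B_\lambda=I,\qquad\sum_\lambda c_\lambda\leq e^{tM}.
\end{align}
With sums restricted to the leaves labeled $x$, define
\begin{align}
G_x:=\frac12\sum_\lambda c_\lambda\big(A_\lambda^\dagger B_\lambda+B_\lambda^\dagger A_\lambda\big),\qquad
W_x:=\frac12\sum_\lambda c_\lambda\big(A_\lambda^\dagger A_\lambda+B_\lambda^\dagger B_\lambda\big).
\end{align}
Then $W_x\pm G_x=\frac12\sum_\lambda c_\lambda(A_\lambda\pm B_\lambda)^\dagger(A_\lambda\pm B_\lambda)\geq0$. The other assertions follow from \eqref{eq:invariant} and \eqref{eq:leaves}.
\end{proof}

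\section{Quantum state exclusion}\label{sec:states}

\subsection{Setting}

Let $\mathscr E^n=(p_{[r]},\rho_{[r]}^{\otimes n})$ be an ensemble with $p_{\min}:=\min_xp_x>0$. Its error probability, and the version without priors, are
\begin{align}
P_{\mathrm{err}}(\mathscr E^n):=\inf_{\Lambda_{[r]}}\sum_xp_x\tr[\Lambda_x\rho_x^{\otimes n}],\qquad
P(\rho_{[r]}):=\inf_{\Lambda_{[r]}}\sum_x\tr[\Lambda_x\rho_x],
\end{align}
with infima over POVMs. Since $p_{\min}P(\rho_{[r]}^{\otimes n})\leq P_{\mathrm{err}}(\mathscr E^n)\leq P(\rho_{[r]}^{\otimes n})$, the lower and upper error exponents are, for every such prior,
\begin{align}
\El(\rho_{[r]}):=\liminf_{n\to\infty}-\frac1n\ln P(\rho_{[r]}^{\otimes n}),\qquad
\Eu(\rho_{[r]}):=\limsup_{n\to\infty}-\frac1n\ln P(\rho_{[r]}^{\otimes n}).
\end{align}
Both take values in $[0,\infty]$ and obey the DPI. The sequence $P(\rho_{[r]}^{\otimes n})$ is nonincreasing, since copies may be ignored.

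\subsection{One-shot estimates}

The converse rests on the following variant of the inequalities of Nussbaum and Szko\l a~\cite{NS} and Li~\cite{Li}.

\begin{lemma}[Change of state]\label{lem:change}
For states $\tau,\rho$, an operator $0\leq T\leq I$, and $\gamma\in\mathbb R$,
\begin{align}
\tr[T\tau]\leq\sqrt{e^\gamma\tr[T\rho]}+\sqrt{\Pr[\Xi_{\tau\|\rho}>\gamma]}.
\end{align}
\end{lemma}
\begin{proof}
Write $\tr[T\tau]=\sum_{i,j}a_i\ip{e_i}{f_j}\bra{f_j}T\ket{e_i}$. By the Cauchy--Schwarz inequality, the terms with $a_i\leq e^\gamma b_j$ contribute at most
\begin{align}
\bigg(\sum_{i,j}a_i|\ip{e_i}{f_j}|^2\bigg)^{1/2}\bigg(\sum_{i,j}e^\gamma b_j|\bra{f_j}T\ket{e_i}|^2\bigg)^{1/2}=\sqrt{e^\gamma\tr[T^2\rho]}
\end{align}
in absolute value. In the same way, the others contribute at most $(\Pr[\Xi_{\tau\|\rho}>\gamma]\tr[T^2\tau])^{1/2}$. Now use $T^2\leq T\leq I$.
\end{proof}

The next lemma turns an incomplete measurement into a POVM.

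\begin{lemma}[Completion of a measurement]\label{lem:completion}
Let $T_x\geq0$ be operators on one system such that $\Delta:=I-\sum_xT_x$ satisfies $0\leq\Delta\leq\eta I$. Let $G_x,W_x$ be operators on another system satisfying \eqref{eq:GW-1}, and suppose that $W:=\sum_xW_x$ satisfies $2\eta\|W\|\leq1$. Then the operators
\begin{align}\label{eq:completion}
\Lambda_x:=T_x\otimes(I-2\eta W)+2\eta(I-\Delta)\otimes W_x+\Delta\otimes G_x
\end{align}
form a POVM, and $\Lambda_x\leq T_x\otimes I+3\eta I\otimes W_x$.
\end{lemma}
\begin{proof}
Summing over $x$ gives
\begin{align}
(I-\Delta)\otimes(I-2\eta W)+2\eta(I-\Delta)\otimes W+\Delta\otimes I=I\otimes I.
\end{align}
By \eqref{eq:GW-1}, $W_x\geq0$ and $W\geq I$. Hence $\eta\leq1/2$ and $2\eta(I-\Delta)\geq\eta I\geq\Delta$. The last two terms of \eqref{eq:completion} thus add up to at least $\Delta\otimes(W_x+G_x)\geq0$, and the first term is positive by assumption. The three terms are bounded above by $T_x\otimes I$, $2\eta I\otimes W_x$, and $\eta I\otimes W_x$, respectively.
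\end{proof}

\subsection{Exact asymptotic error exponent}

For $R,c>0$, call $\rho_{[r]}$ \emph{$(R,c)$-coverable} if for all large $n$ there are operators $T_x\geq0$ on $\HH^{\otimes n}$ with
\begin{align}\label{eq:cover}
0\leq I-\sum_xT_x\leq e^{-cn}I,\qquad\tr[T_x\rho_x^{\otimes n}]\leq e^{-nR}\quad\forall x\in[r].
\end{align}
This describes a test with an inconclusive outcome. Such outcomes are known to improve the exponents of binary testing~\cite{JR}. Here we need the inconclusive outcome to be unlikely for \emph{every} state of the $n$ systems.

\begin{proposition}[Almost complete measurements]\label{prop:cover}
Let $0<R<\Cf(\rho_{[r]})$. There is $c>0$ such that every tuple in some trace-norm neighborhood of $\rho_{[r]}$ is $(R,c)$-coverable.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reduction}, we may assume that the dimension $d$ is finite. Indeed, $\Phi$ is continuous in trace norm, and the adjoint of $\Phi^{\otimes n}$ is positive and unital, so it preserves \eqref{eq:cover}. Choose $\delta\in(0,1)$ and $R',R''$ with
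\begin{align}
\frac R{1-\delta}<R''<R'<\Cf(\rho_{[r]}).
\end{align}

For every state $\tau$ there is an $x$ with $D(\tau\|\rho_x)>R'$. Combine (F2) with the classical formula $D(p\|q)=\sup_f(\mathbb E_p[f]-\ln\mathbb E_q[e^f])$, and add a suitable constant to $f$. This gives an integer $k$ and a self-adjoint operator $X$ with $\tr[\rho_x^{\otimes k}e^X]<1$ and $\tr[\tau^{\otimes k}X]>kR'$. The latter inequality persists in a neighborhood of $\tau$, and finitely many such neighborhoods cover the state space. Replacing each $X$ by a sum of copies acting on disjoint blocks, we can use the same $k$ for all of them. We obtain $X_1,\dots,X_q$ and labels $x_1,\dots,x_q$ such that
\begin{align}\label{eq:witness}
\tr[\rho_{x_i}^{\otimes k}e^{X_i}]<1\quad\forall i,\qquad\max_i\tr[\tau^{\otimes k}X_i]>kR'\quad\forall\tau.
\end{align}
These inequalities also hold for all tuples near $\rho_{[r]}$, and they are all that we use below.

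Consider the following test on $n$ copies. First measure each $X_i$ on its own $\lfloor\delta n/(qk)\rfloor$ blocks of $k$ copies, and select an index $i$ with the largest sample mean. Then measure $X_i$ on $\lfloor(1-\delta)n/k\rfloor$ fresh blocks. Return $x_i$ if the results of this second stage add up to at least $nR$, and abstain otherwise.

On input $\rho_x^{\otimes n}$, the label $x$ can be returned only if the selected index has $x_i=x$. Conditionally on any such selection, Markov's inequality and \eqref{eq:witness} bound the probability of returning $x$ by $e^{-nR}$.

Now let the input be $\tau^{\otimes n}$. By \eqref{eq:witness} and Hoeffding's inequality, the selected index satisfies $\tr[\tau^{\otimes k}X_i]\geq kR''$ except with exponentially small probability. For such an index, the expected sum in the second stage exceeds $nR$ by an amount linear in $n$, and Hoeffding's inequality applies again. The constants do not depend on $\tau$. Hence there is $c>0$ such that, for all large $n$ and all $\tau$, the test abstains with probability at most $e^{-2cn}$.

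Average the test over permutations of the $n$ copies, which does not change its behavior on tensor powers. Let $T_x$ and $\Delta$ be the resulting operators for returning $x$ and for abstaining. The normalized projector $\xi$ onto the top eigenspace of $\Delta$ is permutation invariant. By (F3),
\begin{align}
\|\Delta\|=\tr[\Delta\xi]\leq(n+1)^{d^2-1}e^{-2cn}\leq e^{-cn}
\end{align}
for all large $n$.
\end{proof}

\begin{proposition}[Achievability bound]\label{prop:achievability}
Let $\rho_{[r]}$ be $(R,c)$-coverable, and let $\sigma_{[r]}$ be $(t,L)$-resolvable with $t=c/(4rR)$. There are integers $m_n=2rRn/L+O(1)$ such that, for all large $n$,
\begin{align}\label{eq:ach-1}
P\big(\rho_{[r]}^{\otimes n}\otimes\sigma_{[r]}^{\otimes m_n}\big)\leq(r+2)e^{-nR}.
\end{align}
In particular, if $\rho_{[r]}$ itself has both properties, then
\begin{align}\label{eq:ach-2}
\El(\rho_{[r]})\geq\frac{R}{1+2rR/L}.
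\end{align}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:tree} to $\sigma_{[r]}$ with $N=nR$. Then $m_n=\lceil M/L\rceil$ has the stated form and $tM=cn/2+O(1)$. With $\eta:=e^{-cn}$, we have $2\eta e^{tM}\leq1$ for large $n$. Lemma~\ref{lem:completion} therefore gives a POVM with
\begin{align}
\sum_x\tr[\Lambda_x(\rho_x^{\otimes n}\otimes\sigma_x^{\otimes m_n})]
&\leq\sum_x\tr[T_x\rho_x^{\otimes n}]+3\eta\sum_x\tr[W_x\sigma_x^{\otimes m_n}]\\
&\leq re^{-nR}+3\eta e^{tM}e^{-nR}.\label{eq:ach-3}
\end{align}
Here \eqref{eq:ach-3} uses \eqref{eq:cover} and \eqref{eq:GW-2}. This proves \eqref{eq:ach-1}. If $\sigma_{[r]}=\rho_{[r]}$, the number of copies used is $n(1+2rR/L)+O(1)$, and \eqref{eq:ach-2} follows because the error is nonincreasing in the number of copies.
\end{proof}

Coverability and resolvability both pass, with unchanged parameters, from a tuple to its tensor product with any other tuple: tensor all operators with the identity.

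\begin{theorem}[Exact error exponent for transversal tuples]\label{thm:main}
Every tuple of states $\rho_{[r]}$ on a separable Hilbert space satisfies
\begin{align}\label{eq:upper}
\Eu(\rho_{[r]})\leq\Cf(\rho_{[r]}).
\end{align}
If $\rho_{[r]}$ is transversal, then $\El(\rho_{[r]})=\Eu(\rho_{[r]})=\Cf(\rho_{[r]})$. More generally, in this case every tuple of states $\sigma_{[r]}$ on a separable Hilbert space satisfies
\begin{align}\label{eq:stable}
\El(\rho_{[r]}\otimes\sigma_{[r]})=\Eu(\rho_{[r]}\otimes\sigma_{[r]})=\Cf(\rho_{[r]}\otimes\sigma_{[r]}).
\end{align}
\end{theorem}

\begin{proof}
For \eqref{eq:upper}, we follow the divergence-radius argument of Ref.~\cite{JMMW2}. Let $\gamma>\Cf(\rho_{[r]})$, and choose $\tau$ with $D(\tau\|\rho_x)<\gamma$ for all $x$. For every POVM on $n$ copies,
\begin{align}\label{eq:conv}
1=\sum_x\tr[\Lambda_x\tau^{\otimes n}]\leq\bigg(re^{n\gamma}\sum_x\tr[\Lambda_x\rho_x^{\otimes n}]\bigg)^{1/2}+\sum_x\sqrt{\Pr\big[\Xi_{\tau^{\otimes n}\|\rho_x^{\otimes n}}>n\gamma\big]}.
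\end{align}
Here we used Lemma~\ref{lem:change} and the Cauchy--Schwarz inequality. The last sum in \eqref{eq:conv} does not depend on the POVM, and it tends to zero by the weak law of large numbers. Hence $\Eu(\rho_{[r]})\leq\gamma$.

Now let $\rho_{[r]}$ be transversal, and put $\rho'_{[r]}:=\rho_{[r]}\otimes\sigma_{[r]}$. We may assume that $\Cf(\rho'_{[r]})>0$. Let $0<R<\Cf(\rho'_{[r]})$. By Proposition~\ref{prop:cover}, $\rho'_{[r]}$ is $(R,c)$-coverable for some $c$. By Lemma~\ref{lem:resolution}, it is $(c/(4rR),L)$-resolvable for every $L$. Letting $L\to\infty$ in \eqref{eq:ach-2} gives $\El(\rho'_{[r]})\geq R$. Together with \eqref{eq:upper}, this proves \eqref{eq:stable}. A one-dimensional $\sigma_{[r]}$ gives the statement for $\rho_{[r]}$ itself.
\end{proof}

\begin{remark}[Failure of the R\'enyi route]
The proof in Ref.~\cite{JMMW} passes through sandwiched R\'enyi divergences of order $\alpha>1$. Finiteness of this divergence for states $\tau,\rho$ requires $\tau=\rho^sX\rho^s$ with $X$ bounded and $s=(\alpha-1)/(2\alpha)$~\cite{Mos21}, so that $\ran\tau\subseteq\An(\rho)$. For a transversal tuple, the left sandwiched R\'enyi radius is therefore infinite for every $\alpha>1$, even when $\Cf$ is finite. This is why we use Lemma~\ref{lem:change}.
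\end{remark}

Equality in \eqref{eq:upper} does not require transversality, as commuting states show. The stronger property \eqref{eq:stable} does.

\begin{theorem}[Necessity of transversality]\label{thm:necessity}
If $\rho_{[r]}$ is not transversal, then there are tuples $\sigma^\delta_{[r]}$ of full-rank qubit states, $\delta\in(0,1)$, such that
\begin{align}
\sup_\delta\Eu(\rho_{[r]}\otimes\sigma_{[r]}^\delta)<\infty,\qquad\lim_{\delta\searrow0}\Cf(\rho_{[r]}\otimes\sigma_{[r]}^\delta)=\infty.
\end{align}
Consequently, \eqref{eq:stable} holds for all $\sigma_{[r]}$ if and only if $\rho_{[r]}$ is transversal.
\end{theorem}

\begin{proof}
We first show that a tuple that is not transversal has $\Eu<\infty$. There are a nonempty proper subset $S$ and unit vectors $u\in\An_S$ and $v\in\An_{S^c}$ with $\ip uv\neq0$. For some $t\in(0,1/2]$, we can write $u=\rho_x^tw_x$ for $x\in S$ and $v=\rho_x^tw_x$ for $x\notin S$.

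If $\xi$ is a state and $\|\psi\|\leq1$, H\"older's inequality gives $\bra\psi\xi^{2t}\ket\psi\leq\bra\psi\xi\ket\psi^{2t}$. Hence, for $0\leq T\leq I$,
\begin{align}\label{eq:holder}
\|T\xi^t\|^2=\|T\xi^{2t}T\|\leq\|T\xi T\|^{2t}\leq(\tr[T\xi])^{2t}.
\end{align}
For every POVM on $n$ copies, it follows that
\begin{align}
|\ip uv|^n&\leq\sum_{x\in S}\|\Lambda_xu^{\otimes n}\|+\sum_{x\notin S}\|\Lambda_xv^{\otimes n}\|\label{eq:nec-1}\\
&\leq\sum_x\|w_x\|^n\big(\tr[\Lambda_x\rho_x^{\otimes n}]\big)^t.\label{eq:nec-2}
\end{align}
Here \eqref{eq:nec-1} uses $\sum_x\Lambda_x=I$, and \eqref{eq:nec-2} uses \eqref{eq:holder}. Thus $\Eu(\rho_{[r]})\leq t^{-1}\ln(\max_x\|w_x\|/|\ip uv|)<\infty$.

Let $\ket+:=(\ket0+\ket1)/\sqrt2$. Put $\sigma_x^0:=\op00$ for $x\in S$ and $\sigma_x^0:=\op++$ for $x\notin S$, and let $\sigma_x^\delta:=(1-\delta)\sigma_x^0+\delta I/2$. The vectors $u\otimes\ket0$ and $v\otimes\ket+$ show that $\rho_{[r]}\otimes\sigma^0_{[r]}$ is not transversal. Its upper exponent is therefore finite, and by the DPI it bounds $\Eu(\rho_{[r]}\otimes\sigma_{[r]}^\delta)$ for all $\delta$.

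On the other hand, $-\ln\sigma_x^\delta\geq\ln(2/\delta)(I-\sigma_x^0)$, and the least eigenvalue of $2I-\op00-\op++$ is $1-1/\sqrt2$. Averaging the divergences to the two distinct states gives
\begin{align}
\Cf(\rho_{[r]}\otimes\sigma_{[r]}^\delta)\geq\Cf(\sigma_{[r]}^\delta)\geq\frac12\left(1-\frac1{\sqrt2}\right)\ln\frac2\delta-\ln2,
\end{align}
which tends to infinity as $\delta\searrow0$.
\end{proof}

\subsection{Gibbs states in infinite dimensions}

Von Neumann showed that the domain of an unbounded self-adjoint operator on a separable space intersects some unitary image of itself trivially (see Refs.~\cite{FW,tES}). Such behavior is also known to be generic~\cite{Israel}. We use a Baire argument of the same kind for additive perturbations.

\begin{theorem}[Exact error exponent for generic Gibbs states]\label{thm:gibbs}
Let $r\geq3$, and let $H$ be a self-adjoint operator on an infinite-dimensional separable space with $\tr[e^{-H}]<\infty$. For bounded self-adjoint operators $V_{[r]}$, let $\rho_x:=e^{-H-V_x}/Z(V_x)$.
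\begin{enumerate}
\item For every $V_{[r]}$, the divergence $\Cf(\rho_{[r]})$ is finite and equals \eqref{eq:gibbs}.
\item For all $V_{[r]}$ in a dense $G_\delta$ set with respect to the operator norm, $\rho_{[r]}$ is transversal. For these tuples the error exponent exists as a limit and equals \eqref{eq:gibbs}.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $f(s)$ be the function maximized in \eqref{eq:gibbs}, and put $V_s:=\sum_xs_xV_x$. Taking $\tau=\rho_0$ in \eqref{eq:araki} shows that $\Cf$ is finite. The same identity shows that the divergences $D(\tau\|\rho_V)$ are either all finite or all infinite, and that in the former case
\begin{align}\label{eq:average}
\sum_xs_xD(\tau\|\rho_x)=D(\tau\|\rho_{V_s})+f(s).
\end{align}
Hence $\Cf\geq f(s)$ for all $s$. Consider the set of $z\in\mathbb R^r$ for which some $\tau$ satisfies $D(\tau\|\rho_x)\leq z_x$ for all $x$. It is nonempty, convex, and disjoint from the open orthant $\{z\colon z_x<\Cf\ \forall x\}$. A separating hyperplane yields $s\in\mathsf P_r$ with $\sum_xs_xz_x\geq\Cf$ on this set. Taking $\tau=\rho_{V_s}$ in \eqref{eq:average} gives $f(s)\geq\Cf$.

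2) After adding a constant, we may assume that $H\geq I$; the operator $H^{-1}$ is then compact. Fix $x\neq y$ and put $U:=V_x-V_y$. If $u\in\An(\rho_x)\cap\An(\rho_y)$, then $u$, $(H+V_x)u$, and $(H+V_y)u$ lie in $\dom H$. Hence so does $Uu$. For a positive integer $k$, define
\begin{align}
\mathsf K_k&:=\{u\in\dom H\colon\|Hu\|\leq k\},\\
\mathsf F_{x,y,k}&:=\{V_{[r]}\colon\text{some unit vector }u\in\mathsf K_k\text{ has }(V_x-V_y)u\in\mathsf K_k\}.
\end{align}
By Remark~\ref{rem:three}, the Gibbs states are transversal whenever $V_{[r]}$ avoids all the sets $\mathsf F_{x,y,k}$. Each of these sets is closed because $\mathsf K_k$ is compact. By Baire's theorem, it remains to show that each has empty interior.

Let $V_{[r]}$ and $\delta>0$ be given. Let $\Pi$ be the finite-rank spectral projector of $H$ for $[1,\lambda]$, so that $\|(I-\Pi)u\|\leq k/\lambda$ on $\mathsf K_k$. Since the dimension is infinite, there is an operator $J$ with $J^\dagger J=\Pi$ whose range is orthogonal to $\ran\Pi+U\ran\Pi$. Add $\delta(J+J^\dagger)$, which has norm at most $\delta$, to $V_x$. The new difference $U':=U+\delta(J+J^\dagger)$ satisfies $J^\dagger(I-\Pi)U'\Pi=\delta\Pi$. If a unit vector $u\in\mathsf K_k$ had $U'u\in\mathsf K_k$, we would get
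\begin{align}
\delta\left(1-\frac k\lambda\right)\leq\delta\|\Pi u\|\leq\|(I-\Pi)U'\Pi u\|\leq(1+\|U\|+\delta)\frac k\lambda.
\end{align}
This is false for large $\lambda$, so the perturbed tuple lies outside $\mathsf F_{x,y,k}$. The last assertion now follows from Theorem~\ref{thm:main} and part~1.
\end{proof}

Transversality can also be verified in concrete models. Appendix~\ref{app:examples} proves the claims in the next two examples.

\begin{example}[A potential step]\label{ex:step}
Let $\beta>0$ and $H=-\beta\,\mathrm d^2/\mathrm dq^2$ on $L^2(0,1)$, with Dirichlet boundary conditions. Fix $a\in(0,1)$, and let $V_x$ be multiplication by $g_x1_{(a,1)}$. If at least three of the real numbers $g_x$ are distinct, then the Gibbs states are transversal, and their exponent is \eqref{eq:gibbs}.
\end{example}

\begin{example}[A particle in an unknown box]\label{ex:box}
Let $\Omega_1,\dots,\Omega_r\subset\mathbb R^d$ be bounded open convex sets, at least three of them distinct, with nonempty intersection $\Omega$. For a bounded open convex set $O$, let $H_O$ be the positive Dirichlet Laplacian on $O$, and put $Z_O:=\tr[e^{-\beta H_O}]$ for a fixed $\beta>0$. Regard $\rho_O:=e^{-\beta H_O}/Z_O$ as a state on $L^2(\mathbb R^d)$ supported on $L^2(O)$. The states $\rho_x:=\rho_{\Omega_x}$ are transversal, and
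\begin{align}\label{eq:box}
\lim_{n\to\infty}-\frac1n\ln P_{\mathrm{err}}(\mathscr E^n)=\ln\frac{\max_xZ_{\Omega_x}}{Z_\Omega}.
\end{align}
\end{example}

\subsection{Sharpness of the log-Euclidean bound in finite dimensions}

Proposition~\ref{prop:achievability} needs resolutions for only one pair $(t,L)$. It therefore applies to finite-dimensional tuples with finite $\Cf$ as well.

For $r\geq3$ and $L\geq1$, put $\theta:=L^{-2}$, $\theta_1:=\theta$, $\theta_2:=-\theta$, and $\theta_x:=0$ for $x\geq3$. Let $Q_x$ be the qubit projector onto the orthogonal complement of $\cos\theta_x\ket0+\sin\theta_x\ket1$, and define the full-rank states
\begin{align}
\omega_x^L:=\frac{e^{-LQ_x}}{1+e^{-L}}.
\end{align}
They satisfy $D(\omega_x^L\|\omega_y^L)\leq L\|Q_x-Q_y\|\leq2/L$, and hence $\Cf(\omega_{[r]}^L)\leq2/L$.

\begin{theorem}[Asymptotic tightness]\label{thm:finite}
\leavevmode
\begin{enumerate}
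\item If $r\geq3$, then every tuple of states $\rho_{[r]}$ satisfies
\begin{align}
\lim_{L\to\infty}\El(\rho_{[r]}\otimes\omega_{[r]}^L)=\lim_{L\to\infty}\Eu(\rho_{[r]}\otimes\omega_{[r]}^L)=\Cf(\rho_{[r]}).
\end{align}
\item Let $\rho_{[r]}$ be transversal, let $\Pi_k$ be nonzero finite-rank projectors increasing to $I$, and define the truncated states
\begin{align}
\rho_x^{(k)}:=\Pi_k\rho_x\Pi_k+\tr[(I-\Pi_k)\rho_x]\frac{\Pi_k}{\tr[\Pi_k]}.
\end{align}
Then $\El(\rho_{[r]}^{(k)})$, $\Eu(\rho_{[r]}^{(k)})$, and $\Cf(\rho_{[r]}^{(k)})$ all tend to $\Cf(\rho_{[r]})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:upper}, together with \eqref{eq:subadditive} in part~1 and the DPI in part~2. For the lower bounds, let $0<R<\Cf(\rho_{[r]})$, take $c$ from Proposition~\ref{prop:cover}, and put $t:=c/(4rR)$.

1) A direct calculation gives
\begin{align}
Q_1+Q_2-2\cos(2\theta)Q_3=2\sin^2(\theta)I.
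\end{align}
Thus $I=\sum_{j=1}^3b_jQ_j$ with real coefficients satisfying $\sum_j|b_j|\leq2/\sin^2\theta=O(L^4)$. Since $\tr[Q_j\omega_j^L]\leq e^{-L}$, the three terms $(|b_j|,Q_j,\operatorname{sgn}(b_j)Q_j,j,L)$ form an $(S,t,L)$-resolution for $\omega^L_{[r]}$, for every $S$, once $L$ is large. The tuple $\rho_{[r]}\otimes\omega_{[r]}^L$ is then both $(R,c)$-coverable and $(t,L)$-resolvable. Apply \eqref{eq:ach-2}, let $L\to\infty$, and let $R\nearrow\Cf(\rho_{[r]})$.

2) Fix $L$. By Lemma~\ref{lem:resolution}, $\rho_{[r]}$ has an $(S,t/2,2L)$-resolution for every $S$. Halving each $\ell_j$ gives $(S,t,L)$-resolutions in which the finitely many inequalities \eqref{eq:res-2} are strict. These remain resolutions for all nearby tuples. Since $\rho_x^{(k)}\to\rho_x$ in trace norm, $\rho_{[r]}^{(k)}$ is $(R,c)$-coverable and $(t,L)$-resolvable for large $k$. By \eqref{eq:ach-2}, $\liminf_k\El(\rho_{[r]}^{(k)})\geq R/(1+2rR/L)$, and we conclude as in part~1.
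\end{proof}

\begin{corollary}[Optimality among subadditive bounds]\label{cor:optimal}
Fix $r\geq3$. Let $F$ be a function on $r$-tuples of states of all finite-dimensional systems that is subadditive in the sense of \eqref{eq:subadditive}. If $\El\leq F\leq\Cf$, then $F=\Cf$.
\end{corollary}
\begin{proof}
We have $F(\rho_{[r]})+2/L\geq F(\rho_{[r]}\otimes\omega_{[r]}^L)\geq\El(\rho_{[r]}\otimes\omega_{[r]}^L)$. Let $L\to\infty$ and use Theorem~\ref{thm:finite}.
\end{proof}

A supremum of additive functions is subadditive. Hence, for $r\geq3$, the bound of Ref.~\cite{JMMW} cannot be improved by maximizing a smaller additive multivariate R\'enyi divergence over its weights. For $r=2$, the quantum Chernoff divergence is an improvement of exactly this kind.

\section{Classical-to-quantum channel exclusion}\label{sec:channels}

\subsection{Setting}

Let $\mathscr N=(p_{[r]},\mathcal N_{[r]})$ be an ensemble of channels with $p_{\min}>0$, where
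\begin{align}
\mathcal N_x[\xi]=\sum_{y\in[d_Y]}\bra y\xi\ket y\,\nu_{x,y}.
\end{align}
The number $d_Y$ of inputs is finite, and the $\nu_{x,y}$ are states on a separable space. An \emph{adaptive strategy} calls the unknown channel $n$ times, applies arbitrary channels with quantum memory between the calls, and ends with a measurement that returns a label~\cite[Section~V]{JMMW}. A \emph{parallel strategy} prepares all inputs in advance. Let $P_{\mathrm{err}}(n;\mathscr N)$ be the infimum, over adaptive strategies, of the probability of returning the true label.

\subsection{Exact asymptotic error exponent}

Ref.~\cite[Theorems~26 and~29]{JMMW} bounds the exponent by a radius built from the Belavkin--Staszewski divergence, which dominates $D$, and finds the exponent of classical channels. In finite dimensions, the upper bound below can also be derived from the sandwiched R\'enyi bound in Ref.~\cite[Remark~23]{JMMW}. The new assertions are its validity in infinite dimensions and its achievability.

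\begin{theorem}[Exact error exponent for channels with a transversal input]\label{thm:channel}
Every ensemble as above satisfies
\begin{align}\label{eq:channel}
\limsup_{n\to\infty}-\frac1n\ln P_{\mathrm{err}}(n;\mathscr N)\leq\max_{y\in[d_Y]}\Cf(\nu_{[r],y}).
\end{align}
If $\nu_{[r],y_0}$ is transversal for some input $y_0$, not necessarily a maximizer, then the limit exists, equality holds, and parallel strategies attain it.
\end{theorem}

\begin{proof}
Let $\gamma$ exceed the right-hand side of \eqref{eq:channel}, and choose states $\tau_y$ with $D(\tau_y\|\nu_{x,y})<\gamma$ for all $x,y$. Fix a positive integer $q$ and a strategy with $n$ calls and error probability $\varepsilon$. Each call measures its input. Let $n_y$ be the number of calls with result $y$, and put
\begin{align}
m_y:=\lceil n/q\rceil\big(\lfloor qn_y/n\rfloor+1\big).
\end{align}
Then $m_y\geq\max\{n_y,n/q\}$ and $\sum_ym_y\leq\lceil n/q\rceil(q+d_Y)$. The vector $m=(m_y)_y$ takes at most $(q+1)^{d_Y}$ values.

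For each value $m$ and each label $x$, define a test $0\leq T_{x,m}\leq I$ on a stock consisting of $m_y$ output systems for each $y$. Run the strategy, answering each call with result $y$ by an unused system of type $y$, and reject if none is left. Accept if the strategy returns $x$ and the rounded counts equal $m$. If the systems of type $y$ are in the state $\xi_y$, the acceptance probability equals the probability of the pair $(x,m)$ under the channel $y\mapsto\xi_y$. Therefore
\begin{align}
1&=\sum_{x,m}\tr\bigg[T_{x,m}\bigotimes_y\tau_y^{\otimes m_y}\bigg]\\
&\leq r(q+1)^{d_Y}\left(\sqrt{e^{\gamma\lceil n/q\rceil(q+d_Y)}\,\varepsilon/p_{\min}}+o(1)\right).\label{eq:channel-2}
\end{align}
Here \eqref{eq:channel-2} applies Lemma~\ref{lem:change} with second state $\bigotimes_y\nu_{x,y}^{\otimes m_y}$ and threshold $\gamma\sum_ym_y$. Since every $m_y\geq n/q$, the weak law of large numbers makes the remainder $o(1)$ uniformly over strategies. The left-hand side of \eqref{eq:channel} is thus at most $\gamma(1+d_Y/q)$. Letting $q\to\infty$ and decreasing $\gamma$ proves \eqref{eq:channel}.

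For achievability, let $y_\star$ be a maximizer and let $0<R<\Cf(\nu_{[r],y_\star})$. By Proposition~\ref{prop:cover} and Lemma~\ref{lem:resolution}, we can apply \eqref{eq:ach-1} with $\rho_{[r]}=\nu_{[r],y_\star}$, $\sigma_{[r]}=\nu_{[r],y_0}$, and any $L$. Using the input $y_\star$ in $n$ calls and the input $y_0$ in $m_n$ calls is a parallel strategy with exponent at least $R/(1+2rR/L)$. Let $L\to\infty$ and $R\nearrow\Cf(\nu_{[r],y_\star})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of results}

The multivariate log-Euclidean Chernoff divergence bounds the exponent of state exclusion on every separable Hilbert space, and it equals the exponent for transversal tuples. These are exactly the tuples for which equality survives every tensor extension. In infinite dimensions they include the Gibbs states of generic tuples of three or more bounded perturbations of a Hamiltonian with finite partition function. For three or more hypotheses, the same construction shows that the bound admits no subadditive improvement in finite dimensions. It also gives the adaptive exponent of classical-to-quantum channels with finitely many inputs, one of which produces a transversal tuple.

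\subsection{Future directions}

Our results do not give the exponent of general tuples that fail to be transversal, such as tuples of full-rank finite-dimensional states. By Corollary~\ref{cor:optimal}, a general answer for $r\geq3$ that lies below $\Cf$ cannot be subadditive. It would also be useful to know how many copies are needed before the exponent of Theorem~\ref{thm:main} becomes visible. This calls for quantitative versions of \eqref{eq:parallel}, for instance in Examples~\ref{ex:step} and~\ref{ex:box}. Finally, we do not know the analogue of transversality for channels with quantum inputs.

\appendices

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

We may assume that $\HH$ is infinite dimensional. Let $\Pi_k$ be finite-rank projectors increasing to the identity of $\HH$. Adjoin a unit vector $e$ orthogonal to $\HH$, and on $\HH\oplus\mathbb Ce$ define the channels
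\begin{align}
\Phi_k[\xi]:=\Pi_k\xi\Pi_k+\tr[(I-\Pi_k)\xi]\op ee.
\end{align}
They have finite-dimensional outputs and satisfy $\Phi_j\circ\Phi_k=\Phi_j$ for $j\leq k$.

Choose $R'$ with $R<R'<\Cf(\rho_{[r]})$, and suppose that $\Cf(\Phi_k[\rho_{[r]}])\leq R$ for all $k$. Then there are states $\tau_k$ with $D(\tau_k\|\Phi_k[\rho_x])\leq R'$ for all $x$. Along a diagonal subsequence of $k$, each $\Phi_j[\tau_k]$ converges to a state $\xi_j$. These limits satisfy $\Phi_j[\xi_{j'}]=\xi_j$ for $j\leq j'$. By the DPI and lower semicontinuity,
\begin{align}\label{eq:limit-states}
D(\xi_j\|\Phi_j[\rho_x])\leq R'\quad\forall j,x.
\end{align}
Put $q_j:=\bra e\xi_j\ket e$ and $\varepsilon_j:=\tr[(I-\Pi_j)\rho_1]$. Measuring $\op ee$ in \eqref{eq:limit-states} gives $q_j\ln(1/\varepsilon_j)\leq R'+\ln2$, with $q_j=0$ if $\varepsilon_j=0$. Since $\varepsilon_j\to0$, we have $q_j\to0$.

The consistent positive matrices $\Pi_j\xi_j\Pi_j$ have traces $1-q_j\to1$. They are therefore the compressions of a single state $\tau$ on $\HH$, and $\xi_j=\Phi_j[\tau]$. Now $\Phi_j[\tau]\to\tau$ and $\Phi_j[\rho_x]\to\rho_x$ in trace norm. Lower semicontinuity in \eqref{eq:limit-states} gives $\max_xD(\tau\|\rho_x)\leq R'$, contradicting the choice of $R'$.\hfill$\square$

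\section{Proofs for the examples}\label{app:examples}

\subsection{Proof for Example~\ref{ex:step}}

Write $H_g:=H+g1_{(a,1)}$, and suppose that $u$ is analytic for the Gibbs states of both $H_g$ and $H_{g+\gamma}$, where $\gamma\neq0$. By Remark~\ref{rem:three} and Theorems~\ref{thm:main} and~\ref{thm:gibbs}, it suffices to show that $u=0$.

Functions in $\dom H$ are continuously differentiable, and the map $b(f):=(f(a),f'(a))$ is continuous in the graph norm. All the functions $H_g^ku$ and $H_{g+\gamma}^ku$ belong to $\dom H$. Since the operators are local, $H_{g+\gamma}^ku$ coincides with $H_g^ku$ on $(0,a)$ and with $(H_g+\gamma I)^ku$ on $(a,1)$. Approaching $a$ from both sides gives
\begin{align}
b(H_g^ku)=b\big((H_g+\gamma I)^ku\big)\quad\forall k\geq1.
\end{align}
The polynomial $(z+\gamma)^k-z^k$ has degree exactly $k-1$. It follows by induction that $b(H_g^ku)=0$ for all $k\geq0$.

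Let $\lambda_j$ and $\phi_j$ be the eigenvalues and normalized eigenfunctions of $H_g$. Since $u\in\ran e^{-tH_g}$ for some $t>0$, the series
\begin{align}
\sum_je^{-z\lambda_j}\ip{\phi_j}u\,b(\phi_j)
\end{align}
converges absolutely and is analytic for $\operatorname{Re}z>-t$. Its $k$th derivative at zero is $(-1)^kb(H_g^ku)=0$, so it vanishes identically. The eigenvalues are simple, so letting $z\to+\infty$ shows successively that every coefficient vanishes. Finally, $b(\phi_j)\neq0$ by uniqueness for the initial-value problem of the eigenvalue equation. Hence $u=0$.\hfill$\square$

\subsection{Proof for Example~\ref{ex:box}}

A vector in $\An(\rho_x)$ vanishes outside $\Omega_x$. Inside $\Omega_x$ it is a solution of the heat equation at a positive time, and so it is real analytic. If $\Omega_x\neq\Omega_y$, then by convexity one of the two sets, say $\Omega_x$, contains an open ball disjoint from the other. A common analytic vector vanishes on this ball, and therefore on the connected set $\Omega_x$. By Remark~\ref{rem:three}, the tuple is transversal.

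It remains to compute $\Cf$. Let $O$ be a bounded open convex set, and let $\tau=\sum_ia_i\op{e_i}{e_i}$ with all $a_i>0$. Suppose that every $e_i$ lies in the Sobolev space $\mathrm H_0^1(O)$ and that $K(\tau):=\sum_ia_i\|\nabla e_i\|^2$ is finite. Then the definition of $D$ gives
\begin{align}\label{eq:free}
D(\tau\|\rho_O)=\beta K(\tau)+\sum_ia_i\ln a_i+\ln Z_O<\infty.
\end{align}
Conversely, suppose that $D(\tau\|\rho_O)<\infty$. Then $\tau$ is supported on $L^2(O)$. Measure the energy, and apply the DPI and the classical inequality $\mathbb E_p[f]\leq D(p\|q)+\ln\mathbb E_q[e^f]$, with $f$ equal to $\beta/2$ times the energy. Since $\tr[e^{-\beta H_O/2}]<\infty$, the mean energy of $\tau$ is finite. Thus every $e_i$ lies in $\mathrm H_0^1(O)$ and $K(\tau)<\infty$.

For convex $O$, the space $\mathrm H_0^1(O)$ consists of the functions in $\mathrm H^1(\mathbb R^d)$ that vanish almost everywhere outside $O$. Hence $\bigcap_x\mathrm H_0^1(\Omega_x)=\mathrm H_0^1(\Omega)$. It follows that all the $D(\tau\|\rho_x)$ are finite exactly when $D(\tau\|\rho_\Omega)$ is finite. In that case, \eqref{eq:free} gives
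\begin{align}
D(\tau\|\rho_x)=D(\tau\|\rho_\Omega)+\ln\frac{Z_{\Omega_x}}{Z_\Omega}.
\end{align}
The infimum in \eqref{eq:radius} is therefore attained at $\tau=\rho_\Omega$, and Theorem~\ref{thm:main} gives \eqref{eq:box}.\hfill$\square$

\end{document}
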